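\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\setlist[enumerate,1]{itemsep=0ex,label={\rm(\alph*)}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\cint}{cint}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{center}
{\large\bf Separation of Closed Convex Sets from Generalized Polyhedral Convex Sets}
\end{center}
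\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} In this paper we determine which bounded closed convex sets with nonempty quasi-relative interior in a Banach space can be separated, in the sense of Ng and Song, from every disjoint generalized polyhedral convex set (GPCS). Unbounded sets are treated under Dieudonn\'e's recession condition. The answer is a condition on the weak$^*$ closure of the set in the bidual. Besides the weakly compact sets and the sets with interior points in a subspace of finite codimension, it admits a third class, which occurs in a separable space exactly when the space is not reflexive. We deduce a description of all closed convex sets, in separable and in reflexive Banach spaces, that can be separated from every disjoint closed convex set. In particular, the converse of Eidelheit's theorem proved by Ernst and Th\'era in Hilbert spaces holds in all reflexive spaces and fails in all separable nonreflexive spaces. The same bidual condition characterizes the lower semicontinuity of optimal value functions with generalized polyhedral constraints.\par}

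\section{Introduction}

Polyhedral convex sets (PCS) can be separated from other convex sets under unusually weak hypotheses. Extending a theorem of Rockafellar \cite[Theorem~20.2]{R}, Ng and Song \cite[Theorem~3.1]{NS} proved that if a convex set $\Omega$ has nonempty quasi-relative interior, then every PCS missing that interior can be separated from $\Omega$ by a closed hyperplane that does not contain $\Omega$. Problems with infinitely many linear equality constraints lead to the larger class of \emph{generalized polyhedral convex sets} (GPCS); see \cite{BS,LYY}. Luan, Nam, Thieu, and Yen \cite{LNTY} showed that the Ng--Song theorem fails for this class. In one of their examples, $\Omega$ is closed, the GPCS is disjoint from all of $\Omega$, and no separating hyperplane exists.

The set $\Omega$ in that example is an affine subspace. It is natural to ask which closed convex sets can take its place, and which can be separated from every disjoint GPCS. Two classical theorems supply sets of the second kind. Eidelheit's theorem applies when $\Omega$ has interior points relative to a closed affine subspace of finite codimension. The strong separation theorem applies when $\Omega$ is weakly compact, and Dieudonn\'e \cite{D} extended it to locally compact sets having no recession direction in common with the other set. One might expect that there are no further cases.

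Earlier converse theorems, which test $\Omega$ against arbitrary closed convex sets, support this expectation. Klee \cite{K} found two disjoint bounded closed convex sets that cannot be separated in every separable nonreflexive Banach space. James \cite{J2} and Gau and Wong \cite{GW} characterized weak compactness by separation properties; see also \cite{P} for strong separation. The result closest to ours is due to Ernst and Th\'era \cite{ET}: an unbounded closed convex subset of a Hilbert space can be separated from every disjoint closed convex set if and only if it has finite codimension and nonempty interior in its closed affine hull.

Our first goal is to answer the question in Banach spaces (Theorem~\ref{main}), under the Ng--Song hypothesis on the quasi-relative interior and, for unbounded sets, Dieudonn\'e's recession condition. The expected answer turns out to be wrong. For instance, the bounded set
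\begin{equation}\label{c0}
\big\{x\in c_0\mid x_k^2\le x_n\ \text{ whenever }k\ge n\big\}
\end{equation}
has dense span and empty interior and is not weakly compact, yet it can be separated from every disjoint closed convex set. The reason is that its weak$^*$ closure in the bidual has suitably placed interior points. Closed convex sets with empty interior whose weak$^*$ closure has interior points are known from the theory of Haar null sets; see Matou\v{s}kov\'a and Stegall \cite{MS} and Ravasini \cite{Ra}. That property alone does not give separation (Example~\ref{ex}). Our second goal is to obtain the full converse of Eidelheit's theorem in separable and in reflexive Banach spaces (Theorem~\ref{eid} and Corollary~\ref{refl}), which contains the theorem of \cite{ET}.

Section~2 introduces the bidual condition and some tools. Section~3 proves the characterization. In Section~4 we construct sets like \eqref{c0} in all separable nonreflexive spaces and study separation from arbitrary closed convex sets. Section~5 deals with optimal value functions.

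\section{Cofinite Interiors and Weak$^*$ Closures of Convex Sets}

Throughout, $X$ is a real Banach space with closed unit ball $B_X$, and $\Omega$ is a nonempty closed convex subset of $X$ with recession cone $\Omega_\infty$. We regard $X$ as a subspace of $X^{**}$ and each $f\in X^*$ as a functional on $X^{**}$. For $D\subset X$, we put $\sigma_D(f):=\sup_D f$ and denote by $\wt D$ the weak$^*$ closure of $D$ in $X^{**}$. If $D$ is convex, then $\wt D\cap X$ is its norm closure $\overline D$.

The \emph{quasi-relative interior} $\qri(\Omega)$ consists of the points $x\in\Omega$ for which $\overline{\cone}(\Omega-x)$ is a linear subspace. A functional that attains its minimum over $\Omega$ at such a point is constant on $\Omega$. If $X$ is separable, then $\qri(\Omega)\ne\emptyset$; see \cite{BL}.

\begin{Definition}
Let $Q\subset X$ be a nonempty closed convex set.
\begin{enumerate}
\item $Q$ is a \emph{GPCS} if it is the intersection of a closed affine subspace with finitely many sets of the form $\{x\mid g(x)\le\beta\}$, where $g\in X^*$ and $\beta\in\R$.
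\item $Q$ can be \emph{separated} from $\Omega$ if there are $f\in X^*\setminus\{0\}$ and $\alpha\in\R$ with $f\le\alpha$ on $Q$ and $f\ge\alpha$ on $\Omega$. The separating hyperplane \emph{does not contain} $\Omega$ if $f(x)>\alpha$ for some $x\in\Omega$.
\item $Q$ is \emph{admissible} (for $\Omega$) if $Q\cap\Omega=\emptyset$ and $Q_\infty\cap\Omega_\infty=\{0\}$.
\end{enumerate}
\end{Definition}

When $\Omega$ is bounded, admissible simply means disjoint from $\Omega$.

\begin{Definition}\leavevmode
\begin{enumerate}
\item Let $D$ be a convex subset of a Banach space. If $\aff(D)$ is closed and has finite codimension, the \emph{cofinite interior} $\cint(D)$ is the norm interior of $D$ relative to $\aff(D)$. Otherwise $\cint(D):=\emptyset$.
\item $\Omega$ is \emph{weakly locally bounded} if there are $c\ge0$ and a finite set $\Phi\subset X^*$ such that
\begin{equation}\label{wlb}
\|x\|\le c+\sum_{\varphi\in\Phi}|\varphi(x)|\quad\text{for all }x\in\Omega.
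\end{equation}
\item $\Omega$ has the \emph{bidual segment property} if it is weakly locally bounded and
\begin{equation}\label{bsp}
\text{for every }z\in\wt\Omega\setminus X\text{ there is }x\in\Omega\text{ such that }\tfrac12(x+z)\in\cint(\wt\Omega).
\end{equation}
\end{enumerate}
\end{Definition}

\begin{Remark}\label{rem}\leavevmode
\begin{enumerate}
\item If $\Omega$ is weakly locally bounded, then every bounded subset of $\wt\Omega$ lies in the weak$^*$ closure of $\Omega\cap rB_X$ for some $r>0$. Indeed, by \eqref{wlb}, a net in $\Omega$ converging weak$^*$ to $z$ is eventually bounded by $c+1+\|z\|\sum_{\varphi\in\Phi}\|\varphi\|$.
\item Let $0\in\Omega$. By convexity, $\Omega$ is weakly locally bounded if and only if $\Omega\cap U$ is bounded for some weak neighborhood $U$ of $0$. If such an intersection is weakly compact, then so is every $\Omega\cap rB_X$, and hence $\wt\Omega=\Omega$. Thus weakly locally compact sets have the bidual segment property, with \eqref{bsp} holding vacuously.
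\item By Goldstine's theorem, $\cint(\Omega)\subset\cint(\wt\Omega)$. Hence \eqref{bsp} holds whenever $\cint(\Omega)\neq\emptyset$.
\end{enumerate}
\end{Remark}

The two lemmas below are known, and we include their short proofs. Part (b) of the first belongs to the description of compactly epi-Lipschitzian convex sets by Borwein, Lucet, and Mordukhovich \cite{BLM}. The second is a standard argument with convex series; see \cite{Ja}.

\begin{Lemma}\label{L1}\leavevmode
\begin{enumerate}
\item Let a convex set $D\subset X$ contain $a+\delta B_Z$, where $\delta>0$ and $Z$ is a closed subspace of finite codimension. Then $\cint(D)\ne\emptyset$. If moreover $0\notin D$, then some $f\in X^*$ is nonnegative and not identically zero on $D$.
\item $\cint(\Omega)\ne\emptyset$ if and only if $\Omega+K$ has nonempty interior for some compact set $K$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Since $\aff(D)\supset a+Z$, this affine hull is closed and has finite codimension. Choose $d_1,\dots,d_k\in D$ such that the vectors $d_i-a$ form a basis of a complement of $Z$ in $\aff(D)-a$. The convex hull of $a+\delta B_Z$ and these points has nonempty interior in $\aff(D)$. Now let $0\notin D$. If $0\notin\aff(D)$, separate $0$ strongly from $\aff(D)$. Otherwise, apply Eidelheit's theorem in the subspace $\aff(D)$ and extend the functional to $X$.

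(b) We may assume that $0\in\Omega$. Put $Y:=\overline{\spn}(\Omega)$. If $\cint(\Omega)\ne\emptyset$, take for $K$ the unit ball of a complement of $Y$.

Conversely, let $\Omega+K$ have nonempty interior. The image of $K$ in $X/Y$ is compact and has nonempty interior, so $Y$ has finite codimension. After applying a bounded projection onto $Y$ and translating $K$, we may assume that $Y=X$ and $2\delta B_X\subset\Omega+K$ with $\delta>0$. Choose a finite set $A\subset\spn(\Omega)$ with $K\subset A+\delta B_X$. Take a polytope $\Delta$ with $0\in\Delta\subset\Omega$ and $A\subset\spn(\Delta)$, and a relative interior point $a$ of $\Delta$. Then $a+\lambda(a+A)\subset\Omega$ for some $\lambda>0$. Consequently,
\[
\delta\|f\|\le\sigma_\Omega(f)+\sigma_A(f)\le(1+\lambda^{-1})\big(\sigma_\Omega(f)-f(a)\big)\quad\text{for all }f\in X^*.
\]
As $\Omega$ is closed and convex, $a$ is an interior point of $\Omega$.
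\end{proof}

\begin{Lemma}\label{L2}
If $A,Q\subset X$ are nonempty closed convex sets and $A$ is bounded, then $\cint(\overline{A-Q})\subset A-Q$.
\end{Lemma}
\begin{proof}
Put $D:=A-Q$. By translating $Q$, it suffices to show that $0\in\cint(\overline D)$ implies $0\in D$. Let $H:=\aff(\overline D)$ and $\delta B_H\subset\overline D$. Start with $s_0:=0$. Given $s_n\in H$ with $\|s_n\|\le2^{-n-1}\delta$, choose $d_{n+1}\in D$ within $\delta/2$ of $-2^{n+1}s_n$ and put $s_{n+1}:=s_n+2^{-n-1}d_{n+1}$. Then $\|s_{n+1}\|\le2^{-n-2}\delta$. Hence $\sum_{n\ge1}2^{-n}d_n=0$.

Write $d_n=a_n-q_n$ with $a_n\in A$ and $q_n\in Q$. The series $\sum2^{-n}a_n$ converges, so $\sum2^{-n}q_n$ converges to the same point. This point belongs to $A\cap Q$, whence $0\in D$.
\end{proof}

\section{Separation from Generalized Polyhedral Convex Sets}

We first show that the bidual segment property yields a separation theorem. If two sets approach each other without meeting, then they meet in the bidual, up to a translation by a vector of $X$. Condition \eqref{bsp} then forces their difference to have interior points.

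\begin{Theorem}\label{alt}
Let $\Omega$ have the bidual segment property and let $Q$ be an admissible closed convex set. Then $\dist(\Omega,Q)>0$ or $\cint(\Omega-Q)\ne\emptyset$.
\end{Theorem}
\begin{proof}
Suppose that $x_n-q_n\to0$ with $x_n\in\Omega$ and $q_n\in Q$. We claim that
\begin{equation}\label{meet}
z+b\in\wt Q\quad\text{for some }z\in\wt\Omega\setminus X\text{ and }b\in X.
\end{equation}
If $(x_n)$ has a bounded subsequence, let $z$ be a weak$^*$ cluster point of it. Then $z\in\wt\Omega\cap\wt Q$, and $z\notin X$ because $\Omega\cap Q=\emptyset$. So we can take $b=0$.

If $\|x_n\|\to\infty$, let $w$ be a weak$^*$ cluster point of $x_n/\|x_n\|$. By \eqref{wlb} we have $\sum_{\varphi\in\Phi}|\varphi(w)|\ge1$, so $w\neq0$. For $x\in\Omega$ and $t>0$, the points $x+t(x_n-x)/\|x_n\|$ eventually belong to $\Omega$ and cluster at $x+tw$. Thus $\Omega+tw\subset\wt\Omega$. Since $q_n/\|x_n\|$ also clusters at $w$, we likewise have $Q+tw\subset\wt Q$. If $w$ were in $X$, it would belong to $\Omega_\infty\cap Q_\infty$. Therefore $w\notin X$, and \eqref{meet} holds with $z:=x_1+w$ and $b:=q_1-x_1$.

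By \eqref{bsp}, there are $x\in\Omega$, $\delta>0$, and a closed subspace $W\subset X^{**}$ of finite codimension such that $\frac12(x+z)+\delta B_W\subset\wt\Omega$. By Remark~\ref{rem}(a), this ball lies in $\wt A$, where $A:=\Omega\cap rB_X$ for some $r$. Also $\frac12(q_1+z+b)\in\wt Q$. Subtraction eliminates $z$ and gives
\[
a+\delta B_W\subset\wt A-\wt Q\subset\wt{A-Q},\qquad a:=\tfrac12(x-q_1-b)\in X.
\]
The subspace $Z:=W\cap X$ is closed and has finite codimension in $X$, and $a+\delta B_Z\subset\overline{A-Q}$. By Lemmas~\ref{L1}(a) and~\ref{L2}, the set $\cint(\overline{A-Q})$ is nonempty and contained in $\Omega-Q$. A second application of Lemma~\ref{L1}(a) gives $\cint(\Omega-Q)\neq\emptyset$.
\end{proof}

\begin{Corollary}\label{suff}
Let $Q$ be a nonempty closed convex set disjoint from $\Omega$. Suppose that $\cint(\Omega)\ne\emptyset$, or that $\Omega$ has the bidual segment property and $Q$ is admissible. Then $Q$ can be separated from $\Omega$. If $Q$ is affine, the hyperplane can be chosen not to contain $\Omega$.
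\end{Corollary}
\begin{proof}
In both cases, $\dist(\Omega,Q)>0$ or $\cint(\Omega-Q)\ne\emptyset$. Strong separation or Lemma~\ref{L1}(a) gives $f\in X^*$ that is nonnegative and not identically zero on $\Omega-Q$. Take $\alpha:=\sigma_Q(f)$. If $Q$ is affine, then $f=\alpha$ on $Q$, so $f>\alpha$ somewhere on $\Omega$.
\end{proof}

The passage from affine subspaces to GPCS needs no assumption on $\Omega$.

\begin{Lemma}\label{red}
If every admissible closed affine subspace can be separated from $\Omega$ by a hyperplane not containing $\Omega$, then so can every admissible GPCS.
\end{Lemma}
\begin{proof}
We use induction on the number $m$ of inequalities, the case $m=0$ being the hypothesis. Let $Q=\{x\in Q'\mid g(x)\le\beta\}$ be admissible, where $Q'$ is a GPCS given by $m-1$ inequalities. If $Q'$ is admissible, we are done. Otherwise there is a point $a\in Q'\cap\Omega$ or a nonzero $d\in Q'_\infty\cap\Omega_\infty$. The admissibility of $Q$ gives $g(a)>\beta$ or $g(d)>0$, respectively.

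Put $Q'':=\{x\in Q'\mid g(x)=\beta\}$. For each $x\in Q$, the set $Q''$ contains a point
\[
y=(1-t)x+ta\ \ (0\le t<1),\qquad\text{respectively}\qquad y=x+td\ \ (t\ge0).
\]
Thus $Q''$ is a nonempty subset of $Q$, and so it is admissible. It needs only $m-1$ inequalities, because the equation can be included in the affine subspace. Let $f$ and $\alpha$ separate $Q''$ from $\Omega$ by a hyperplane not containing $\Omega$. Then $f(a)\ge\alpha$, respectively $f(d)\ge0$. Hence $f(y)\le\alpha$ implies $f(x)\le\alpha$, and the same hyperplane works for $Q$.
\end{proof}

For the converse we construct an affine subspace by perturbing a basic sequence. The sequence is selected by the classical method of Mazur and of Kadec and Pe\l czy\'nski, based on the following fact \cite[Lemma~1.5.1]{AK}.

\begin{Lemma}\label{mazur}
Let $\Sigma$ be a subset of a dual Banach space having $0$ in its weak$^*$ closure but not in its norm closure. For every finite-dimensional subspace $V$ and every $\eps>0$ there is $b\in\Sigma$ such that $\|v+\lambda b\|\ge(1-\eps)\|v\|$ for all $v\in V$ and $\lambda\in\R$.
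\end{Lemma}

\begin{Theorem}\label{nec}
Let $x_0\in\qri(\Omega)$. Suppose that $\cint(\Omega)=\emptyset$ and that $\Omega$ does not have the bidual segment property. Then there is an admissible closed affine subspace $M$ with the following properties:
\begin{enumerate}
\item every closed hyperplane separating $M$ from $\Omega$ contains $\Omega$;
\item if $X/\overline{\spn}(\Omega-x_0)$ is separable, then $M$ cannot be separated from $\Omega$;
\item if $\Omega$ is bounded, then $\dist\big(M,\frac12(x_0+\Omega)\big)=0$.
\end{enumerate}
\end{Theorem}
\begin{proof}
We may assume that $x_0=0$. Then $Y:=\overline{\cone}(\Omega)$ is the closed span of $\Omega$. If $Y$ has a finite-dimensional complement $F$, the hypotheses remain valid in the space $Y$, whose bidual $Y^{\perp\perp}$ has finite codimension in $X^{**}$. If $M\subset Y$ has the required properties in $Y$, then $M+F$ has them in $X$, since $(M+F)\cap Y=M$ and a functional separating $M+F$ from $\Omega$ vanishes on $F$. We may therefore assume that $Y=X$ or $\dim(X/Y)=\infty$.

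Equip $E:=X\times\R$ with the norm $\|x\|+|t|$. Put $e:=(0,1)$ and
\[
C:=\{(tx,t)\mid x\in\Omega,\ t>0\}\cup(\Omega_\infty\times\{0\}),\qquad
C^+:=\{g\in E^*\mid g\ge0\text{ on }\Omega\times\{1\}\}.
\]
The cone $C$ lies in $Y\times\R$, and every $g\in C^+$ is nonnegative on $C$. We write $[c_k]$ for the closed span of a sequence $(c_k)$.

\smallskip
\emph{Step 1: a point of the bidual and a sequence of functionals.}
If $\Omega$ is not weakly locally bounded, put
\[
S:=\big\{(x,1)/(1+\|x\|)\mid x\in\Omega\big\},\qquad z:=0\in X,\qquad\zeta:=0\in E.
\]
Then $0$ is in the weak closure of $S$. Otherwise, finitely many $(\varphi_i,\lambda_i)\in E^*$ would satisfy $\sum_i|\varphi_i(x)+\lambda_i|\ge1+\|x\|$ on $\Omega$, which gives \eqref{wlb}.

If $\Omega$ is weakly locally bounded, there is $z_0\in\wt\Omega\setminus X$ with $z_0/2\notin\cint(\wt\Omega)$. By convexity, $z_0/4\notin\cint(\wt\Omega)$ as well. Choose $r$ such that $z_0$ is in the weak$^*$ closure of $\Omega\cap rB_X$, and put
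\[
S:=\tfrac12(\Omega\cap rB_X)\times\{1\},\qquad z:=z_0/2,\qquad\zeta:=(z,1)\in E^{**}\setminus E.
\]
In both cases, $S$ is a bounded subset of $C$ consisting of vectors of norm at least $1$, the point $\zeta$ is in the weak$^*$ closure but not in the norm closure of $S$, and $z/2$ is not an interior point of $\wt\Omega$.

Suppose that $Y=X$. Given $\eta>0$, separate $\wt\Omega$ from a point outside it that lies within $\eta$ of $z/2$. This gives $f\in X^*$ with $\|f\|=1$ and $0\le\sigma_\Omega(f)<f(z)/2+\eta$. The functional $g(x,t):=\sigma_\Omega(f)t-f(x)$ belongs to $C^+$ and has norm at least $1$. The numbers $g(e)$ and $g(\zeta)$ are nonnegative, and in both cases their sum is at most $2\sigma_\Omega(f)-f(z)<2\eta$. After normalization we obtain
\begin{equation}\label{gj}
g_j\in C^+,\qquad\|g_j\|=1,\qquad g_j(e)\to0,\qquad g_j(\zeta)\to0.
\end{equation}
For $x\in\Omega$ we have $g_j(x,0)\ge-g_j(e)$. Thus $\liminf_j g_j(x,0)\ge0$ on the dense set $\cone(\Omega)$, and hence on $X$. Replacing $x$ by $-x$ shows that $g_j\to0$ weak$^*$ in $E^*$.

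\smallskip
\emph{Step 2: a basic sequence.}
We find a basic sequence $(c_k)$ in $S$ such that, if $Y=X$, a subsequence of $(g_j)$ satisfies
\begin{equation}\label{small}
\big\|g_j|_G\big\|\to0,\qquad\text{where }G:=[c_k]+\R e.
\end{equation}
Apply Lemma~\ref{mazur} successively in $E^{**}$, with $V=\spn\{b_1,\dots,b_{k-1}\}$, $\eps=2^{-k}$, and $\Sigma=(S-\zeta)\cap U_k$, where $U_k$ is a weak$^*$ neighborhood of $0$. This gives $c_k\in S$ such that the vectors $b_k:=c_k-\zeta$ form a basic sequence. Its coefficient functionals are uniformly bounded because $\inf_k\|b_k\|>0$.

If $Y=X$, we make two choices before selecting $b_k$. First take $j_k>j_{k-1}$ with $\sum_{i<k}|g_{j_k}(b_i)|\le2^{-k}$, which is possible by Step~1. Then take $U_k:=\{b\mid |g_{j_i}(b)|<2^{-k}\text{ for }i\le k\}$. It follows that $\sum_{i\ge1}|g_{j_k}(b_i)|\le3\cdot2^{-k}$, so $g_{j_k}\to0$ uniformly on the unit ball of $[b_i]$. The closed space $[b_i]+\spn\{\zeta,e\}$ is the topological direct sum of $[b_i]$ and a subspace of $\spn\{\zeta,e\}$, and it contains $G$. Together with \eqref{gj}, this proves \eqref{small}.

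If $\zeta=0$, then $(c_k)$ is basic. If $\zeta\notin E$, we may discard finitely many terms so that $\zeta\notin[b_k]$, since the closed spans of the tails of a basic sequence intersect in $\{0\}$. Choose $\varphi,\psi\in E^{***}$ with $\varphi=0$ on $[b_k]$, $\psi=0$ on $E$, and $\varphi(\zeta)=\psi(\zeta)=1$. The bounded operators $u\mapsto u-\psi(u)\zeta$ and $u\mapsto u-\varphi(u)\zeta$ send $b_k$ to $c_k$ and $c_k$ to $b_k$, respectively. Thus $(c_k)$ is equivalent to $(b_k)$ and is basic.

\smallskip
\emph{Step 3: a closed subspace meeting $C$ only at the origin.}
Let $R\ge1$ bound the norms of the vectors $c_k$ and of their coefficient functionals, and put $\eps_k:=2^{-k}/(14R)$. Given $u_k\in E$ with $\|u_k\|\le6$, define $T\colon[c_k]\to E$ by
\[
Ty:=y+\sum_kt_k(\eps_ke+\eps_k^2u_k)\quad\text{for }y=\sum_kt_kc_k.
\]
Since $\|Ty-y\|\le\frac12\|y\|$, the range $L$ of $T$ is closed. We choose the vectors $u_k$ so that $L\cap C=\{0\}$.

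Suppose that $\dim(X/Y)=\infty$. Lifting a biorthogonal sequence from $X/Y$ and rescaling it, we obtain $v_k\in B_X$ and $h_k\in Y^\perp$ with $h_k(v_l)=\delta_{kl}$. If $X/Y$ is separable, we lift a Markushevich basis, so that $Y$ and the vectors $v_k$ span a dense subspace of $X$. Put $u_k:=(v_k,0)$. If $Ty\in C$, applying $(h_k,0)$ gives $t_k\eps_k^2=0$ for all $k$. Hence $y=0$.

Suppose that $Y=X$. For every finite-dimensional subspace $V\subset E^*$, we have $\dist(g_j,V)>1/3$ for large $j$. Otherwise, along a subsequence, the nearest points would converge to some $v\in V$ with $\|v\|\ge2/3$, whereas the weak$^*$ lower semicontinuity of the norm would give $\|v\|\le1/3$. Recall that $\dist(g_j,V)$ is the norm of $g_j$ on the common kernel of the elements of $V$. Using \eqref{small} and the weak$^*$ convergence of $(g_j)$, we can therefore choose inductively $h_i\in\{g_j\mid j\ge1\}$ and $v_i\in3B_E$ such that
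\begin{equation}\label{tri}
h_i(v_i)=1,\qquad h_l(v_i)=0\ \ (l<i),\qquad\big\|h_i|_G\big\|+\sum_{l<i}|h_i(v_l)|\le\eps_{\lceil i/2\rceil}^3.
\end{equation}
Put $u_k:=v_{2k-1}-v_{2k}$. Assume that $Ty\in C$ for some $y$ with $\|y\|=1$. Write $Ty=y'+\sum_is_iv_i$, where
\[
y':=y+\Big(\sum_kt_k\eps_k\Big)e\in G,\qquad s_{2k-1}:=t_k\eps_k^2,\qquad s_{2k}:=-t_k\eps_k^2.
\]
Then $\|y'\|\le2$ and $|s_i|\le1$. For $i\in\{2k-1,2k\}$, it follows from \eqref{tri} that $0\le h_i(Ty)\le s_i+2\eps_k^3$. These two inequalities give $|t_k|\le2\eps_k$. Thus $1=\|y\|\le2R\sum_k\eps_k=1/7$, a contradiction.

\smallskip
\emph{Step 4: the affine subspace.}
Let $g\in C^+$ vanish on $L$. Then
\begin{equation}\label{kill}
0=g(Tc_k)=g(c_k)+\eps_kg(e)+\eps_k^2g(u_k),
\end{equation}
so $0\le g(e)\le6\eps_k\|g\|$ for all $k$. Hence $g(e)=0$. Now $g(\cdot,0)$ is nonnegative on $\Omega$, and thus on the subspace $Y$. Therefore $g=0$ on $Y\times\R$, and \eqref{kill} gives $g(u_k)=0$ for all $k$. If $X/Y$ is separable, it follows that $g=0$.

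In particular, the functional $(x,t)\mapsto t$ does not vanish on $L$. Thus $M:=\{x\mid(x,1)\in L\}$ is a nonempty closed affine subspace, $M\times\{1\}$ spans $L$, and $M_\infty=\{d\mid(d,0)\in L\}$. The equality $L\cap C=\{0\}$ shows that $M$ is admissible.

Let $f\le\alpha$ on $M$ and $f\ge\alpha$ on $\Omega$. Then $f$ has a constant value $\beta\le\alpha$ on $M$, and $g(x,t):=f(x)-\beta t$ belongs to $C^+$ and vanishes on $L$. Hence $\beta=0$ and $f=0$ on $Y$, which forces $\alpha=0$. If $X/Y$ is separable, then $f=0$. This proves (a) and (b).

Finally, if $\Omega$ is bounded, then $c_k=(x_k,1)$ with $x_k\in\frac12\Omega$. Write $Tc_k=(p_k,\tau_k)$. As $Tc_k-c_k\to0$, we have $p_k/\tau_k\in M$ for large $k$ and $p_k/\tau_k-x_k\to0$. This proves (c).
\end{proof}

We now have the characterization announced in the introduction.

\begin{Theorem}\label{main}
Let $\Omega$ be a closed convex subset of a Banach space $X$ with $\qri(\Omega)\ne\emptyset$. The following are equivalent:
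\begin{enumerate}
\item Every admissible GPCS can be separated from $\Omega$ by a hyperplane not containing $\Omega$.
\item Every admissible closed affine subspace can be so separated from $\Omega$.
\item $\cint(\Omega)\ne\emptyset$, or $\Omega$ has the bidual segment property.
\end{enumerate}
These conditions imply that every admissible closed convex set can be separated from $\Omega$. If $X$ is separable, they already follow when every admissible closed affine subspace can be separated from $\Omega$ by some hyperplane.
\end{Theorem}
\begin{proof}
Lemma~\ref{red} shows that (a) and (b) are equivalent. The implications from (c) are given by Corollary~\ref{suff}, and those to (c) by Theorem~\ref{nec}.
\end{proof}

By Remark~\ref{rem}(c), the two alternatives in (c) merge for bounded sets.

\begin{Corollary}\label{bdd}
Let $\Omega$ be bounded with $\qri(\Omega)\ne\emptyset$. Then every GPCS disjoint from $\Omega$ can be separated from $\Omega$ by a hyperplane not containing $\Omega$ if and only if \eqref{bsp} holds.
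\end{Corollary}

\begin{Remark}
A closed affine subspace $\Omega$ satisfies Theorem~\ref{main}(c) exactly when its dimension or its codimension is finite. This accounts for the closed counterexample of \cite{LNTY}.

The recession condition cannot be removed from Theorem~\ref{main}. Let $d\in\ell_2$ be a unit vector, and let $K\subset\frac12B_{\ell_2}$ be compact, convex, and symmetric with dense span. The cone $\Omega:=\cone(d+K)$ is weakly locally compact. For $a\notin\spn(d+K)$, the line $a+\R d$ misses $\Omega$, and a separating functional would vanish at $d$ and then on $K$. Condition (c) remains necessary if one also requires separation from GPCS that share a recession direction with $\Omega$, or that meet $\Omega$ outside $\qri(\Omega)$. We do not characterize those stronger properties.
\end{Remark}

\section{Separation without Interior Points or Weak Compactness}

We show next that Theorem~\ref{alt} covers new sets in every separable nonreflexive space. The sequences $(g_n)$ and $(x_n)$ below come from James's classical construction, which is also the starting point of \cite{MS}. The quadratic constraints are added to obtain \eqref{bsp}.

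\begin{Theorem}\label{third}
Every separable nonreflexive Banach space $X$ contains closed convex sets $\Omega$ and $\Omega'$, each with dense affine hull and empty interior, such that:
\begin{enumerate}
\item $\Omega$ is bounded, is not weakly compact, and has the bidual segment property;
\item $\Omega'$ is unbounded;
\item each of them can be separated from every nonempty closed convex set disjoint from it.
\end{enumerate}
\end{Theorem}
\begin{proof}
Fix a dense sequence $(a_n)$ in $X$ and a unit vector $z_0\in X^{**}$ with $\dist(z_0,X)>1/2$. Put $F_1:=\{0\}$. Given a finite-dimensional subspace $F_n\subset X$, the norm of $z_0$ on $F_n^\perp$ equals $\dist(z_0,F_n)$. So there is $g_n\in F_n^\perp$ with $\|g_n\|=1$ and $g_n(z_0)>1/2$. By Goldstine's theorem, choose $x_n\in B_X$ with $g_k(x_n)>1/2$ for $k\le n$, and put $F_{n+1}:=F_n+\spn\{x_n,a_n\}$. Since $\bigcup_nF_n$ is dense, $g_n\to0$ weak$^*$. Define
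\[
\Omega:=\big\{x\in X\mid\dist(x,F_n)^2\le g_n(x)\ \text{ for all }n\big\}.
\]
This set is closed and convex and contains $0$. The constraint with $n=1$ gives $\Omega\subset B_X$. If $x+\delta B_X\subset\Omega$ with $\delta>0$, then $g_n(x)\ge\delta$ for all $n$, which is impossible. Thus $\Omega$ has empty interior.

We have $x_n/2\in\Omega$. Indeed, $\dist(x_n/2,F_k)^2\le1/4<g_k(x_n/2)$ for $k\le n$, and both sides of the $k$th constraint vanish for $k>n$. A weak$^*$ cluster point $z$ of $(x_n/2)$ satisfies $g_k(z)\ge1/4$ for all $k$, so $z\notin X$. Hence $\Omega$ is not weakly compact.

Now let $z\in\wt\Omega\setminus X$ be arbitrary. Put $\rho:=\dist(z,X)\in(0,1]$ and $\delta:=\rho^2/48$. Fix $N$ and $y\in F_N$ with $\|y\|\le\delta$. For each $n<N$, some unit functional in $F_n^\perp$ exceeds $\rho/2$ at $z$. Thus $z$ has a weak$^*$ neighborhood $U$ such that $\dist(x,F_n)>\rho/2$ for all $x\in U\cap\Omega$ and $n<N$. For such $x$ and $n$, the number $s:=\dist(x,F_n)$ satisfies $s\le1$ and $3\delta\le s^2/4$. Therefore
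\[
\dist(x/2+y,F_n)^2\le(s/2+\delta)^2\le s^2/4+2\delta\le s^2/2-\delta\le g_n(x/2+y).
\]
For $n\ge N$, adding $y$ to $x/2\in\Omega$ changes neither side of the $n$th constraint. Hence $x/2+y\in\Omega$ for all $x\in U\cap\Omega$, and so $z/2+y\in\wt\Omega$. As $N$ varies, these vectors $y$ are weak$^*$ dense in $\delta B_{X^{**}}$. Thus $z/2+\delta B_{X^{**}}\subset\wt\Omega$. This proves (a) and shows that $\Omega$ has dense span. Corollary~\ref{suff} gives (c) for $\Omega$.

We obtain $\Omega'$ by a projective transformation. By James's theorem \cite{J1}, a bounded closed convex set that is not weakly compact admits a functional $f\in X^*$ not attaining its supremum on it. Choose such an $f$ for $\Omega$. As $0\in\Omega$, we may assume that $\sigma_\Omega(f)=1$. The mapping $P(x):=x/(1-f(x))$ is a homeomorphism of $H:=\{f<1\}$ onto $H':=\{f>-1\}$, with inverse $y\mapsto y/(1+f(y))$, and both mappings send segments to segments. Put $\Omega':=P(\Omega)$. This set is convex and unbounded, contains $0$, has empty interior, and has the same span as $\Omega$. It is closed in $H'$, and $1+f\ge1/(1+\|f\|)$ on it, so it is closed in $X$.

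Let $Q$ be a closed convex set disjoint from $\Omega'$. We may assume that $\dist(q_n,\Omega')\to0$ for some $q_n\in Q$, since otherwise strong separation applies. Then $\liminf_n f(q_n)>-1$. The convex set $P^{-1}(Q\cap H')$ is nonempty and closed in $H$, so its closure misses $\Omega$. Let $h\ne0$ and $\alpha$ separate this closure from $\Omega$. The affine function
\[
\ell(y):=h(y)-\alpha\big(1+f(y)\big)
\]
is nonnegative on $\Omega'$ and nonpositive on $Q\cap H'$. It is not identically zero, and hence it is not constant. Given $q\in Q$, there is $t\in(0,1)$ such that $(1-t)q_n+tq\in H'$ for all large $n$. Then $t\ell(q)\le-(1-t)\ell(q_n)$. Since $\liminf_n\ell(q_n)\ge0$, we get $\ell(q)\le0$. Thus $\ell$ separates $Q$ from $\Omega'$.
\end{proof}

\begin{Example}\label{ex}
In $c_0$, take $F_n:=\spn\{e_1,\dots,e_{n-1}\}$ and $x_n:=e_1+\dots+e_n$, and let $g_n$ be the $n$th coordinate functional. The proof above applies to these data, and the resulting set $\Omega$ is \eqref{c0}.

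Compare it with the larger set $\Theta:=\{x\in c_0\mid0\le x_n\le1\text{ for all }n\}$. Here $\wt\Theta=[0,1]^{\mathbb N}$ has nonempty interior in $\ell_\infty$. However, for $z:=(1,0,1,0,\dots)$ and any $x\in\Theta$, the even coordinates of $\frac12(x+z)$ tend to $0$, so \eqref{bsp} fails. By Theorem~\ref{main}, some closed affine subspace of $c_0$ is disjoint from $\Theta$ and cannot be separated from it.
\end{Example}

When all closed convex sets are allowed as test sets, no restriction on recession directions is needed.

\begin{Theorem}\label{eid}
A nonempty closed convex subset $\Omega$ of a separable Banach space can be separated from every nonempty closed convex set disjoint from it if and only if one of the following holds:
\begin{enumerate}
\item $\cint(\Omega)\ne\emptyset$;
\item $\Omega_\infty=\{0\}$ and $\Omega$ has the bidual segment property.
\end{enumerate}
\end{Theorem}
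\begin{proof}
Sufficiency follows from Corollary~\ref{suff}. For necessity, let $\cint(\Omega)=\emptyset$. By Theorem~\ref{main}, $\Omega$ has the bidual segment property. Suppose that $\Omega_\infty$ contains a unit vector $d$. Take a compact convex symmetric set $K\subset\frac12B_X$ with dense span. The convex cone $N:=\cone(d+K)$ is closed and $\sigma$-compact. By Lemma~\ref{L1}(b), $\Omega-N$ is a countable union of closed sets with empty interior. Baire's theorem gives $a\notin\Omega-N$, so $a+N$ is disjoint from $\Omega$. A functional $f$ separating $a+N$ from $\Omega$ satisfies $f(d)\ge0$ and $f\le0$ on $d+K$. Hence $f\le0$ on $K$, which forces $f=0$, a contradiction.
\end{proof}

For Hilbert spaces, the following consequence is the theorem of Ernst and Th\'era \cite{ET}.

\begin{Corollary}\label{refl}
Let $X$ be reflexive, separable or not. Then $\Omega$ can be separated from every nonempty closed convex set disjoint from it if and only if $\Omega$ is bounded or $\cint(\Omega)\ne\emptyset$.
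\end{Corollary}
\begin{proof}
Sufficiency follows from Corollary~\ref{suff}. Let $\Omega$ be unbounded, with $0\in\Omega$ and $\cint(\Omega)=\emptyset$. If $\Omega$ is weakly locally bounded and $x_n\in\Omega$ satisfy $\|x_n\|\to\infty$, then a weak cluster point of $x_n/\|x_n\|$ is a nonzero element of $\Omega_\infty$, as in the proof of Theorem~\ref{alt}. Thus Theorem~\ref{eid} settles the separable case.

In general, let $A\subset X$ be a nonempty finite set and let $\eta>0$. By Lemma~\ref{L1}(b), the closed convex set $\Omega+\conv(A\cup-A)$ misses a point of norm less than $\eta$. Hence $\sigma_\Omega(f)+\max_A|f|<\eta$ for some unit functional $f$. It follows that $(0,0)$ is in the weak closure of the relatively weakly compact set
\[
\big\{(f,\sigma_\Omega(f))\mid\|f\|=1,\ \sigma_\Omega(f)\le1\big\}\subset X^*\times\R.
\]
By the Eberlein--\v{S}mulian theorem, every point in the weak closure of such a set is the weak limit of a sequence from it. So there are unit functionals $f_n$, $n\geq1$, with $f_n\to0$ weakly and $\sigma_\Omega(f_n)\to0$. Choose also $f_0\in X^*$ unbounded on $\Omega$.

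Let $\pi$ be the quotient mapping onto $X_1:=X/\bigcap_{n\ge0}\ker f_n$. The dual of $X_1$ is the closed span of the functionals $f_n$, so $X_1$ is separable and reflexive. The set $D:=\overline{\pi(\Omega)}$ is unbounded. For every nonempty compact $K\subset X_1$ we have $\sigma_{D+K}(f_n)\to0$, so $D+K$ contains no ball. Thus $\cint(D)=\emptyset$. By the separable case, some closed convex set $Q$ is disjoint from $D$ and cannot be separated from it. Then $\pi^{-1}(Q)$ is disjoint from $\Omega$. A functional separating these two sets would vanish on $\ker\pi$ and thus separate $Q$ from $D$, which is impossible.
\end{proof}

Theorem~\ref{third} and Corollary~\ref{refl} together characterize reflexivity.

\begin{Corollary}
For a separable Banach space $X$, the following are equivalent:
\begin{enumerate}
\item $X$ is reflexive.
\item Every bounded closed convex set that can be separated from all disjoint GPCS is weakly compact or has nonempty cofinite interior.
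\item Every unbounded closed convex set that can be separated from all disjoint closed convex sets has nonempty cofinite interior.
\end{enumerate}
\end{Corollary}

\section{Lower Semicontinuity of Optimal Value Functions}

Let $\Omega$ be bounded. Given a GPCS $Q$ and $f\in X^*$, define the optimal value function
\begin{equation}\label{mu}
\mu(y):=\inf\big\{f(x)\mid x\in\Omega\cap(Q+y)\big\},\quad y\in X.
\end{equation}
It is convex and bounded below. If $\Omega\cap Q\neq\emptyset$, its lower semicontinuity at $0$ is equivalent to $\mu(0)=\mu^{**}(0)$, that is, to the absence of a duality gap. Our last theorem identifies the sets $\Omega$ for which the quasi-relative interior qualification condition always guarantees this.

\begin{Theorem}
Let $\Omega$ be bounded with $\qri(\Omega)\ne\emptyset$. The function \eqref{mu} is lower semicontinuous at $0$ for every $f\in X^*$ and every GPCS $Q$ with $Q\cap\qri(\Omega)\ne\emptyset$ if and only if \eqref{bsp} holds.
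\end{Theorem}
\begin{proof}
Assume \eqref{bsp} and let $x_0\in Q\cap\qri(\Omega)$. If $\mu$ is not lower semicontinuous at $0$, there are $\gamma<\mu(0)$, $y_n\to0$, and $x_n\in\Omega\cap(Q+y_n)$ with $f(x_n)\le\gamma$. Choose $t\in(0,1)$ and $\gamma'$ such that $(1-t)\gamma+tf(x_0)<\gamma'<\mu(0)$. The GPCS $Q_1:=Q\cap\{f\le\gamma'\}$ misses $\Omega$, and for large $n$ it contains
\[
q_n:=(1-t)(x_n-y_n)+tx_0.
\]
By Corollary~\ref{bdd}, some $g$ and $\alpha$ separate $Q_1$ from $\Omega$ by a hyperplane not containing $\Omega$. Since $x_0\in\qri(\Omega)$, we have $g(x_0)>\alpha$. Hence
\[
\alpha\ge\liminf_n g(q_n)\ge(1-t)\alpha+tg(x_0)>\alpha,
\]
a contradiction.

Conversely, let \eqref{bsp} fail, and assume by translation that $0\in\qri(\Omega)$. By Remark~\ref{rem}(c) and Theorem~\ref{nec}(c), there are a closed affine subspace $M$ disjoint from $\Omega$ and points $x_k\in\Omega$, $m_k\in M$ such that $y_k:=x_k-2m_k\to0$. The subspace $Q:=\spn(M)=(M-M)+\R m_1$ is closed and contains $0\in\qri(\Omega)$. As $0\notin M$, there is $f\in X^*$ with $M=Q\cap\{f=-1\}$. If $x\in\Omega\cap Q$ satisfied $f(x)\le-1$, then $x/|f(x)|$ would belong to $\Omega\cap M$. Therefore $\mu(0)\ge-1$. On the other hand, $\mu(y_k)\le f(x_k)=-2+f(y_k)\to-2$. Thus $\mu$ is not lower semicontinuous at $0$.
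\end{proof}

\end{document}
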